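\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\eps}{\varepsilon}

\title{The Information Needed to Beat a Single Offer\\ in One-Way Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-player one-way game, the payoff of the first player depends only on which of her $n$ actions she takes. Abeliuk, Berbeglia and Van Hentenryck proposed settling such games by a single offer, which reveals very little, and asked whether a more elaborate mechanism with the same virtues is more efficient. We answer this in the worst case, for independent finite type spaces, nonnegative payoffs, and mechanisms that are Bayes-Nash incentive compatible, interim individually rational and budget-balanced. The worst-case ratio of optimal to achieved expected welfare of the single offer is $\rho\approx2.188$. No interactive mechanism improves this guarantee by a constant unless the players disclose $\Omega(\sqrt n)$ bits. With $O_\eps(\sqrt n)$ bits the ratio falls to $e/(e-1)+\eps$, and no amount of communication brings it below $e/(e-1)$. We also determine, up to constant factors, how disclosure can be divided between the players. The upper bound converts any protocol for obedient players into a mechanism that uses $O(\log n)$ extra bits and keeps a $1-1/e$ fraction of the welfare. Keeping a larger fraction can require exponentially more communication, even in games that admit a fully efficient mechanism.
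\end{abstract}

\section{Introduction}

When the decision of one party affects a second party, but not conversely, the second may wish to pay for a different decision. Abeliuk, Berbeglia and Van Hentenryck \cite{ABV} model this situation as a \emph{one-way game} between a decision-maker $A$ and an affected player $B$, both with private payoffs. One of their applications is disaster recovery, where a telecommunication operator depends on the order in which a power company repairs its lines. An action of $A$ is then a whole repair schedule, so the number $n$ of actions is exponential in the size of the network. Neither party can hand over a table of its payoffs, and neither wants to.

The mechanism of \cite{ABV} suits this setting. Player $B$ proposes one action and one payment, and player $A$ says yes or no. Its authors show that a committed sequence of price offers for the same action adds nothing. They leave open whether some other mechanism is more efficient while remaining voluntary, incentive compatible, budget-balanced and sparing in its use of information. The candidate they mention, a list of rewards for all actions, may take order $n$ bits to state. Between these extremes lie shortlists, counterproposals, lotteries and conversations of any length.

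This paper determines how much the players must say before the worst-case guarantee improves. Throughout, types are independent and finite in number, payoffs are nonnegative, and mechanisms are Bayes-Nash incentive compatible, interim individually rational and budget-balanced. The price of anarchy is the optimal expected welfare divided by the expected welfare achieved. Suppose that $A$ may disclose $k_A\ge1$ bits and $B$ may disclose $k_B\ge1$ bits. The answer is governed by
\begin{equation}\label{eq:Lambda}
\Lambda=\min\left\{\frac{k_Ak_B}{n},\ \frac{k_A}{\log n},\ \frac{k_B}{\log n}\right\}.
\end{equation}

Our main result is negative. The worst-case price of anarchy of the single offer is a constant $\rho\approx 2.188$ (Theorem~\ref{thm:single}). When $\Lambda$ is small, there is a game in which every mechanism within the disclosure limits has price of anarchy at least $\rho-\eps$, although unrestricted communication would be almost efficient (Theorem~\ref{thm:lower}). Thus a single offer has the asymptotically best guarantee among all mechanisms that disclose $o(\sqrt n)$ bits, whatever their number of rounds.

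This threshold is tight. When $\Lambda$ is large, every game has a mechanism within the limits whose price of anarchy is at most $e/(e-1)+\eps$ (Theorem~\ref{thm:upper}), and $e/(e-1)\approx1.582$ cannot be improved. The main step equips an arbitrary protocol with balanced payments and an equilibrium, at the cost of $O(\log n)$ bits and a factor $e/(e-1)$ in welfare (Theorem~\ref{thm:convert}). That factor can be caused by the communication limit alone. There are games in which obedient players reach the optimum with $\lceil\log n\rceil$ bits and strategic players reach it with $n$ bits, yet strategic players need $\Omega(n)$ bits to beat $e/(e-1)-\eps$ (Theorem~\ref{thm:sep}).

Section~\ref{sec:games} presents the model and two running examples, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:protocols} defines interactive mechanisms and proves the lower bound. Section~\ref{sec:single} analyzes the single offer, and Section~\ref{sec:multi} treats mechanisms above the threshold.

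\section{One-Way Games}\label{sec:games}

Players $A$ and $B$ have finite action sets $\mathcal S_A$ and $\mathcal S_B$, with $|\mathcal S_A|=n\ge2$. Their types $\theta_A$ and $\theta_B$ are drawn independently from commonly known distributions on finite sets, and every type has positive probability. The payoffs are $a(s,\theta_A)\ge0$ for $A$ and $u_B(s,s_B,\theta_B)\ge0$ for $B$, where $s\in\mathcal S_A$ and $s_B\in\mathcal S_B$. Both players are risk-neutral and have quasi-linear utilities. If $B$ knows that $s$ will be played, she obtains $b(s,\theta_B)=\max_{s_B}u_B(s,s_B,\theta_B)$. We write
\[
m(\theta_A)=\max_s a(s,\theta_A),\qquad \beta(\theta_B)=\max_s b(s,\theta_B),\qquad M=\E[m].
\]

Without bargaining, $A$ plays a fixed maximizer $s^N(\theta_A)$ of her payoff, which we call her \emph{default}. The outside options are therefore $m(\theta_A)$ for $A$ and
\[
\overline u_B(\theta_B)=\max_{s_B}\E_{\theta_A}\bigl[u_B(s^N(\theta_A),s_B,\theta_B)\bigr]
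\]
for $B$. The optimal welfare is $\OPT=\E[\max_s(a(s,\theta_A)+b(s,\theta_B))]$, which we assume positive. Clearly $\max\{M,\E\beta\}\le\OPT\le M+\E\beta$.

\begin{defn}
The price of anarchy of a mechanism with expected social welfare $\SW$ is $\PoA=\OPT/\SW$.
\end{defn}

The examples of \cite{ABV} also divide expected welfares, whereas the formal definition there averages the ratio. We will see in Section~\ref{sec:imposs} that no mechanism has a finite worst-case bound on the average realized ratio. Our main constant is
\begin{equation}\label{eq:rho}
\rho=\max_{0\le r\le1}\frac{2-r+r\ln r}{1+r\ln r}=1+\frac1{1-r^*}\approx2.188,
\end{equation}
where $0\ln0=0$ and the maximizer $r^*\approx0.1586$ solves $\ln r=r-2$. We write $\log$ for the binary logarithm and $[N]$ for $\{1,\dots,N\}$.

Two examples will accompany us. In the first, $B$ cannot tell whether $A$ intends to harm her.

\begin{example}\label{ex:base}
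Fix $r,\alpha\in(0,1)$ and an integer $L\ge1$. Put $\bar m=1-r^{1/\alpha}$ and $\delta=\bar m/L$. Player $A$ has a private \emph{level} in $\{0,\dots,L\}$, which is at most $j$ with probability
\[
F_j=r(1-j\delta)^{-\alpha}.
\]
Let $f_j$ be the probability of level $j$, so that $f_0=r$. There are two actions, $g$ (good) and $h$ (harmful). Player $B$ has no decision to make and receives $1$ from $g$ and $0$ from $h$. The payoffs of $A$ are
\[
a_0(g)=\delta,\quad a_0(h)=0,\qquad\text{and}\qquad a_j(g)=0,\quad a_j(h)=j\delta\quad(j\ge1).
\]
The outside options are $m_j=\delta\max\{j,1\}$ and $r$. With $M_0=\sum_jf_jm_j$, the welfare without bargaining is $M_0+r$. As $L\to\infty$, $M_0$ tends to $\int_0^{\bar m}(1-r(1-x)^{-\alpha})\,dx$, so
\begin{equation}\label{eq:limit}
\lim_{\alpha\to1}\lim_{L\to\infty}M_0=1-r+r\ln r.
\end{equation}
Moreover, $F_j/F_{j-1}=\bigl(1+\frac{\delta}{1-j\delta}\bigr)^\alpha\le1+\frac{\alpha\delta}{1-j\delta}$, which gives
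\begin{equation}\label{eq:hazard}
f_j(1-j\delta)\le\alpha\delta F_{j-1}\qquad(1\le j\le L).
\end{equation}
\end{example}

The second example hides a compromise that is almost ideal for both players.

\begin{example}\label{ex:needle}
Add the actions $1,\dots,N$ to Example~\ref{ex:base}, where $N=n-2$. Besides her level, $A$ privately knows a set $X\subseteq[N]$, and $B$ privately knows a set $Y\subseteq[N]$. Each element lies in $X$ with probability $p$ and in $Y$ with probability $q$. All these events and the level are independent. At level $j$, action $i$ gives
\[
(m_j-\delta)\,\mathbf 1\{i\in X\}\ \text{ to }A\qquad\text{and}\qquad \mathbf 1\{i\in Y\}\ \text{ to }B.
\]
The defaults and outside options are unchanged. An action in $X\cap Y$ has welfare $1+m_j-\delta$, so
\begin{equation}\label{eq:opt}
\OPT\ge(1-e^{-Npq})(1+M_0-\delta).
\end{equation}
\end{example}

\section{Related Work}\label{sec:related}

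One-way games contain bilateral trade, and \cite{ABV} uses this to transfer the impossibility theorem of Myerson and Satterthwaite \cite{MS}. For bilateral trade with independent values, Liu, Qin and Wang \cite{LQW} show that the best mechanism guarantees about $0.888$ of the optimal welfare. The fraction $1-1/e$, and the integral behind it, are familiar from posted prices \cite{BD} and from offers by the buyer \cite{DS}. Klibanoff and Morduch \cite{KM} showed that private outside options can block all coordination on an externality, and Example~\ref{ex:base} is a quantitative instance of their effect. These works do not restrict communication.

Mechanisms with few messages have been studied for one-dimensional types by Blumrosen, Nisan and Segal \cite{BNS} and by Mookherjee and Tsumagari \cite{MoT}. Fadel and Segal \cite{FS} ask how much communication incentives add to the computation of a given rule, and exponential gaps are known \cite{FS,DR,RSTWZ}. For welfare maximization under Bayesian incentives they find essentially no overhead, but they do not impose budget balance together with participation. Closest to Theorem~\ref{thm:sep} is the work of Rubinstein and Zhao \cite{RZ}, who show that approximating the optimal \emph{revenue} from a unit-demand buyer takes $\Omega(n)$ bits with incentives and $O(\log n)$ bits without. We borrow their idea of building the prior from a code that short incentive-compatible protocols cannot exploit.

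The scale $\sqrt n$ comes from set disjointness under product distributions, studied by Babai, Frankl and Simon \cite{BFS} and settled by Bottesch, Gavinsky and Klauck \cite{BGK}; see also \cite{HMST}. Andoni, Jiang and Weinstein \cite{AJW} treat unequal communication budgets up to logarithmic factors, and Oshman and Roth \cite{OR} treat the search problem. Lemmas~\ref{lem:needle} and~\ref{lem:search} are variants of these results in the form that we need. The first follows the information-theoretic method of \cite{BJKS}, and the second adapts the protocols of \cite{BFS,BGK,HW}.

Our conversion of protocols into mechanisms combines three known ideas: linear contracts (see \cite{DRT}), the shadow prices with which Maskin and Tirole \cite{MaT} and Mylovanov and Tr\"oger \cite{MyT} handle an informed principal, and the balanced dynamic transfers of Athey and Segal \cite{AS}. To our knowledge, the resulting guarantee for arbitrary protocols is new, as is the threshold for bargaining.

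\section{Bargaining Protocols}\label{sec:protocols}

The revelation principle does not preserve communication, so we describe the conversation explicitly.

\begin{defn}
A \emph{protocol} is a finite binary tree. At each internal node, either $A$ sends a bit, or $B$ sends a bit, or a public coin with a given bias in $(0,1)$ is tossed. Each leaf $\ell$ carries a payment $t_\ell\in\mathbb R$ from $B$ to $A$ and a label $s_\ell\in\mathcal S_A\cup\{\bot\}$. If the label is an action, a broker enforces it and $B$ plays a best response. If it is $\bot$, then $A$ plays her default and $B$ simultaneously chooses an action.
\end{defn}

Payments are thus balanced at every leaf. A strategy gives, for each type, a possibly random choice at every decision of the player.

\begin{defn}
A \emph{mechanism} is a protocol together with strategies that satisfy two conditions. \emph{Incentive compatibility:} no type can raise her expected utility by using another strategy. \emph{Individual rationality:} the expected utility of each type is at least her outside option.
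\end{defn}

A mechanism may depend on the game, including the type distributions.

\begin{defn}
Player $A$ \emph{sends} at most $k_A$ bits if every path contains at most $k_A$ of her nodes. She \emph{discloses} at most $k_A$ bits if the mutual information between her type and the leaf reached satisfies $I(\theta_A;\ell)\le k_A$. The definitions for $B$ are the same.
\end{defn}

Given the types, a node $v$ is reached with probability
\begin{equation}\label{eq:rect}
\omega_v\,x_v^{\theta_A}\,y_v^{\theta_B},
\end{equation}
where the three factors are the products of the probabilities of the coin tosses, of $A$'s moves and of $B$'s moves on the path to $v$. Hence the types are independent conditionally on reaching any node. In particular, given the current node, a coin toss or a bit sent by $B$ is independent of $\theta_A$. By the chain rule, a player discloses no more bits than she sends. We prove the main lower bound for disclosure and the upper bounds for bits sent, so these bounds hold for both measures.

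\subsection{Impossibility Result}\label{sec:imposs}

The argument has two parts. First, a mechanism for Example~\ref{ex:needle} gains almost nothing unless it finds the compromise. Second, it cannot find the compromise with little disclosure. We start with a calculation of information rents, which is used again in Section~\ref{sec:sep}.

\begin{lemma}\label{lem:rent}
With the parameters of Example~\ref{ex:base}, let $G,R_0,\dots,R_L$ be real and let $\xi,z_j,\zeta_j\ge0$, with $\sum_{j=1}^L\zeta_j\le2\delta+\xi$. Suppose that
\begin{enumerate}
\item[(i)] $R_L\ge0$, and $R_{j-1}\ge R_j+\delta z_j-\zeta_j$ for $1\le j\le L$;
\item[(ii)] $G\ge\sum_{j=0}^Lf_jR_j$;
\item[(iii)] $G\le\sum_{j=1}^Lf_j(1-j\delta)z_j+\xi$.
\end{enumerate}
Then $G\le2(\delta+\xi)/(1-\alpha)$.
\end{lemma}

\begin{proof}
By (i), $R_i\ge\delta\sum_{j>i}z_j-2\delta-\xi$. By (ii),
\begin{equation}\label{eq:rent}
\delta\sum_{j=1}^LF_{j-1}z_j\le G+2\delta+\xi.
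\end{equation}
Now (iii) and \eqref{eq:hazard} give $G\le\alpha(G+2\delta+\xi)+\xi$.
\end{proof}

\begin{lemma}\label{lem:welfare}
If a mechanism for Example~\ref{ex:needle} satisfies $\Pr[s_\ell\in X\cap Y]\le\xi$, then
\[
\SW\le M_0+r+\frac{2(\delta+\xi)}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $G=\SW-M_0-r$. Conditionally on level $j$, let $m_j+R_j$ be the expected utility of $A$, and let $z_j$ be the probability that the action played lies outside $\{h\}\cup X$. We verify the conditions of Lemma~\ref{lem:rent}.

Individual rationality gives $R_L\ge0$. For $j\ge2$, type $(j-1,X)$ can imitate type $(j,X)$, which has the same default. Her payoff is lower by $\delta$ on $\{h\}\cup X$ and equal elsewhere, and her outside option is lower by $\delta$. Averaging over $X$ gives $R_{j-1}\ge R_j+\delta z_j$. Type $(0,X)$ loses at most $\delta$ relative to type $(1,X)$ by imitating her, and $m_0=m_1$. So $R_0\ge R_1-\delta\ge R_1+\delta z_1-2\delta$. This proves (i), with $\zeta_1=2\delta$ and $\zeta_j=0$ for $j\ge2$.

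Welfare is the sum of the two utilities, and $B$ receives at least $r$. This proves (ii).

At level $0$, welfare is at most $m_0+1$. At level $j\ge1$, it is at most $1$ outside $\{h\}\cup X$, at most $j\delta+1$ on $X\cap Y$, and at most $j\delta$ otherwise. No default lies in $X\cap Y$, so such an action is played with probability at most $\xi$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:needle}
In Example~\ref{ex:needle} with $p,q\in(0,1)$, suppose that the players disclose at most $k_A\ge1$ and $k_B\ge1$ bits. Then
\[
\Pr[s_\ell\in X\cap Y]\le\min\left\{4(qk_A+pk_B),\ \frac{2k_A}{\log(1/p)},\ \frac{2k_B}{\log(1/q)}\right\}.
\]
\end{lemma}

\begin{proof}
Let $P_i=\Pr[i\in X\mid\ell]$ and $Q_i=\Pr[i\in Y\mid\ell]$. By \eqref{eq:rect}, $\Pr[i\in X\cap Y\mid\ell]=P_iQ_i$. Let $d(\cdot\|\cdot)$ be the binary relative entropy in bits. The coordinates of $X$ are independent, so
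\begin{equation}\label{eq:info}
\sum_i\E\,d(P_i\|p)=\sum_iI(\mathbf 1\{i\in X\};\ell)\le I(X;\ell)\le k_A.
\end{equation}
Likewise $\sum_i\E\,d(Q_i\|q)\le k_B$.

Put $D_i=(P_i-p)(Q_i-q)$. Since $\E P_i=p$, $\E Q_i=q$ and $\E[P_iQ_i]=pq$, we have $\E D_i=0$. Its positive and negative parts therefore have the same mean, and we bound the negative part. Suppose that $P_i\ge p$ and $Q_i\le q$. Write $P_i=p(1+u)^2$ and $Q_i=q(1-v)^2$, with $u\ge0$ and $0\le v\le1$. Then
\[
-D_i=pq(u^2+2u)(2v-v^2)\le pq(u^2+4uv)\le3pq(u^2+v^2).
\]
Relative entropy dominates squared Hellinger distance, so $d(P_i\|p)\ge(\sqrt{P_i}-\sqrt p)^2=pu^2$ and $d(Q_i\|q)\ge qv^2$. The case $P_i\le p$, $Q_i\ge q$ is symmetric. In all cases,
\[
D_i^-\le3q\,d(P_i\|p)+3p\,d(Q_i\|q),
\]
and hence $\sum_i\E D_i^+\le3(qk_A+pk_B)$. As $P_iQ_i\le D_i^++p+q$,
\[
\Pr[s_\ell\in X\cap Y]\le\E\max_iP_iQ_i\le3(qk_A+pk_B)+p+q\le4(qk_A+pk_B).
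\]

For the second bound, $d(P_i\|p)\ge P_i\log(1/p)-1$ and \eqref{eq:info} give $\E\max_iP_i\le(k_A+1)/\log(1/p)$. The third bound is symmetric.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $c>0$ with the following property. If $k_A,k_B\ge1$ and $\Lambda\le c$, then there is a one-way game with $n$ actions in which every mechanism that discloses at most $k_A$ and $k_B$ bits has $\PoA\ge\rho-\eps$. The same game has a mechanism with $\PoA\le1+\eps$ when communication is unrestricted.
\end{theorem}

\begin{proof}
Use Example~\ref{ex:needle} with $r=r^*$. By \eqref{eq:rho} and \eqref{eq:limit}, we can choose $\alpha$, then $L$, and then $\xi\in(0,1)$ with $\xi\le r\eps$, all depending only on $\eps$, so that
\[
\frac{(1-\xi)(1+M_0-\delta)}{M_0+r+2(\delta+\xi)/(1-\alpha)}\ge\rho-\eps.
\]
By \eqref{eq:opt} and Lemma~\ref{lem:welfare}, it suffices to choose $p$ and $q$ so that both $e^{-Npq}$ and the bound of Lemma~\ref{lem:needle} are at most $\xi$. The hypotheses imply $n\ge1/c$, so $N\ge n/2$ for small $c$. There are two cases.
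\begin{itemize}
\item If $k_Ak_B\le cn$, take $p=\xi/(8k_B)$ and $q=\xi/(8k_A)$. Then $4(qk_A+pk_B)=\xi$ and $Npq\ge\xi^2/(128c)$.
\item Otherwise $\min\{k_A,k_B\}\le c\log n$. Take $p=q=n^{-1/3}$. The bound of Lemma~\ref{lem:needle} is at most $6c$, and $Npq\ge c^{-1/3}/2$.
\end{itemize}
In both cases a small enough $c$ works.

For the last claim, let $B$ announce a subset of $[N]$. Player $A$ either selects an announced action and receives $\delta$, or chooses $\bot$ and receives nothing. No choice gives her more than $m_j$. It is therefore optimal for her to select an announced element of $X$ if $j\ge1$ and one exists, and to choose $\bot$ otherwise. Against this strategy, announcing $Y$ is optimal for $B$ whatever the type of $A$, and gives $B$ at least $r$ in expectation. The outcome is efficient when $X\cap Y\ne\emptyset$ and loses at most $1$ otherwise. Since $\SW\ge r$, we get $\PoA\le1+\xi/r\le1+\eps$.
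\end{proof}

Without the hidden compromise, the same lemmas limit what any amount of communication can do.

\begin{proposition}\label{prop:floor}
For every $n\ge2$ and $\eps>0$, there is a one-way game with $n$ actions in which every mechanism has $\PoA\ge e/(e-1)-\eps$.
\end{proposition}

\begin{proof}
Take Example~\ref{ex:needle} with $p=q=0$ and $r=1/e$. Action $g$ shows that $\OPT\ge1$. By \eqref{eq:limit}, the bound of Lemma~\ref{lem:welfare} with $\xi=0$ can be made arbitrarily close to $1+r\ln r=1-1/e$.
\end{proof}

This game also explains our choice of measure. In it, \eqref{eq:rent} gives $r\sum_jz_j\le4/(1-\alpha)$. At level $j\ge1$, which has probability $f_j\ge\alpha r\delta$, the realized ratio of optimal to achieved welfare is $1/(j\delta)$ with probability $1-z_j$. The mean realized ratio of every mechanism is thus at least $\alpha r\ln L-4/(1-\alpha)$, which is unbounded in $L$.

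\section{Single-Offer Mechanism}\label{sec:single}

The single-offer mechanism of \cite{ABV} proceeds as follows.
\begin{enumerate}
\item Player $B$ proposes an action $s$ and a payment $t\ge0$ that maximize her expected utility.
\item If $a(s,\theta_A)+t\ge m(\theta_A)$, then $A$ accepts, plays $s$ and receives $t$.
\item Otherwise $A$ plays her default, and $B$ best responds to her updated belief.
\end{enumerate}
In \cite{ABV} the payment is expressed as a share of $B$'s gain. We let $B$ name the amount directly and evaluate a rejection by Bayes' rule. Finitely many offers are used, so this is a protocol. It is individually rational for $B$, since she could propose her favorite action at price $0$ and act as without bargaining after a rejection.

\begin{theorem}\label{thm:single}
The supremum of the price of anarchy of the single-offer mechanism over all one-way games is $\rho$. For every $\eps\in(0,1)$ and every game, restricting the payment to a suitable grid gives $\PoA\le\rho+\eps$, with one bit sent by $A$ and $\log n+O(\log(2/\eps))$ bits sent by $B$.
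\end{theorem}

\begin{proof}
Fix $\theta_B$. An offer of $t$ for $B$'s favorite action is accepted whenever $m\le t$. Her expected utility is therefore at least
\[
U=\max_{0\le t\le\beta}\Pr[m\le t]\,(\beta-t).
\]
We claim that $M+\beta\le\rho(M+U)$. This is clear if $\beta=0$. Otherwise put $u=U/\beta\in[0,1]$. Then
\[
M\ge\int_0^{\beta-U}\Bigl(1-\frac U{\beta-t}\Bigr)dt=\beta(1-u+u\ln u),
\]
and so
\[
\frac{M+\beta}{M+U}=1+\frac{\beta-U}{M+U}\le1+\frac{1-u}{1+u\ln u}\le\rho.
\]
Player $A$ receives at least $M$ in expectation. Hence $\SW\ge M+\E U\ge(M+\E\beta)/\rho\ge\OPT/\rho$.

For tightness, use the games of Theorem~\ref{thm:lower} with $k_A=1$, $k_B=n$ and $n$ large. The single offer respects these limits, because $A$ sends one bit and the type of $B$ has entropy at most $n$.

Finally, allow only the payments $0,\eta M,2\eta M,\dots,\lceil\eta^{-2}\rceil\eta M$. Let $t$ attain $U$. Replacing $t$ by $\min\{t,M/\eta\}$ lowers the bound on $B$'s utility by at most $\eta\beta$, by Markov's inequality. Rounding up to the grid costs at most $\eta M$ more. Thus $\SW\ge(1/\rho-\eta)(M+\E\beta)$, and $\eta=\eps/10$ suffices.
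\end{proof}

\section{Multi-Round Mechanisms}\label{sec:multi}

We now show that the threshold of Theorem~\ref{thm:lower} is the right one. We first find a good action with obedient players, and then provide incentives.

\subsection{Obedient Players}

\begin{lemma}\label{lem:search}
Let $A$ and $B$ hold independent random sets $X,Y\subseteq[n]$ with known distributions. Suppose that $k_A,k_B\ge\log n$ and $k_Ak_B\ge n$, and let $\eta\in(0,1)$. There is a deterministic procedure in which they send $O(k_A/\eta^2)$ and $O(k_B/\eta^2)$ bits and which, except with probability $\eta$, finds an element of $X\cap Y$ if there is one. It never outputs any other element.
\end{lemma}

\begin{proof}
We first \emph{decide} whether independent sets $X,Y$ intersect in a universe of size at most $d_Ad_B$, where $d_A,d_B$ are positive integers. The players will send $O(d_A/\eta^2)$ and $O(d_B/\eta^2)$ bits. We use public randomness for now.

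\emph{Phase 1.} The players maintain a public set $Z_B\supseteq Y$, initially the universe. Call a set $X'$ useful if $X'\cap Y=\emptyset$ and $|X'\cap Z_B|>d_A$. While a fresh sample from the law of $X$ is useful with probability at least $\eta$, player $B$ says so and inspects public samples, at one bit each, until one is useful. That sample is removed from $Z_B$. There are at most $d_B$ removals, so $B$ sends $O(d_B/\eta)$ bits in expectation. The set $X$ is independent of $Y$ and of the final $Z_B$, so
\[
\Pr[X\cap Y=\emptyset\text{ and }|X\cap Z_B|>d_A]\le\eta.
\]
Symmetrically, $A$ builds $Z_A\supseteq X$ with $O(d_A/\eta)$ expected bits. The sets $X_0=X\cap Z_B$ and $Y_0=Y\cap Z_A$ have intersection $X\cap Y$. If $|X_0|>d_A$ or $|Y_0|>d_B$, the players answer ``intersect''.

\emph{Phase 2.} In round $i=0,1,\dots$, the players answer ``disjoint'' if $X_i$ or $Y_i$ is empty. Otherwise each points to the first superset of her current set in a fresh public sequence of uniformly random sets. With a prefix code, this takes $O(|X_i|)$ and $O(|Y_i|)$ expected bits. Each then intersects her set with the one indicated by the other. This preserves the intersection. If the sets are disjoint, each element survives a round with probability $1/2$, so the phase ends after $O(d_A)$ and $O(d_B)$ expected bits.

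The players abort with the answer ``intersect'' if $A$ exceeds a sufficiently large constant times $d_A/\eta^2$ bits, or $B$ exceeds the corresponding limit. The answer ``disjoint'' is never wrong. By Markov's inequality the total error is at most $4\eta$. We rescale $\eta$ and fix the public randomness by averaging.

To \emph{find} an element, assume by symmetry that $k_A\le k_B$. Start from the block $[n]$. In step $j=1,\dots,\lceil\log k_A\rceil$, split the block into halves, which have size at most $\lceil n/2^j\rceil$. Test the first half with
\[
d_A=\lceil k_A2^{-j/2}\rceil,\qquad d_B=\lceil k_B2^{-j/2}\rceil
\]
and error $\eta/(2j^2)$, using the product distribution conditional on the messages so far. Keep the first half if the answer is ``intersect'', and the second otherwise. The errors sum to less than $\eta$. Since $k_A2^{-j/2}\ge1/2$, rounding costs at most a factor $3$, and since $\sum_jj^42^{-j/2}<\infty$, the total communication is as claimed. The last block has at most $k_B+1$ elements. Player $B$ sends the restriction of $Y$ to it, and $A$ names a common element or says that there is none.
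\end{proof}

\begin{lemma}\label{lem:obedient}
Let $k_A,k_B\ge\log n$, $k_Ak_B\ge n$ and $\eps\in(0,1)$. Every one-way game with $n$ actions has a protocol, in which the players send $O_\eps(k_A)$ and $O_\eps(k_B)$ bits, and strategies with expected welfare at least $(1-6\eps)\OPT$.
\end{lemma}

\begin{proof}
If $m>\OPT/\eps$, then $A$ says so and names her default. Otherwise, if $\beta>\OPT/\eps$, then $B$ says so and names her favorite action. Each event has probability at most $\eps$. The loss is at most $\beta$ in the first case and at most $m$ in the second. By independence, the expected loss is at most $\eps(\E\beta+M)\le2\eps\OPT$.

In the remaining case, for each pair of integers $0\le i,j\le\eps^{-2}$, apply Lemma~\ref{lem:search} to
\[
\{s:a(s,\theta_A)\ge i\eps\OPT\}\qquad\text{and}\qquad\{s:b(s,\theta_B)\ge j\eps\OPT\},
\]
using the distribution conditional on the messages so far. Choose the errors to sum to $\eps^2$. Output the action found with the largest $i+j$, or any action if none was found. If no search fails, the loss is at most $2\eps\OPT$. Failures cost at most $\eps^2\cdot2\OPT/\eps$ in expectation.
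\end{proof}

\subsection{Strategic Players}

In a long conversation, a player can lie in response to what she has heard, and the broker never learns either type. We must therefore work on the tree itself.

Consider a protocol all of whose leaves are labeled with actions. We represent the behavior of $A$ by the vector $x=(x_v)$ of \eqref{eq:rect}, called a \emph{plan}; this is the sequence form \cite{vS}. Plans form the polytope $\mathcal X$ of nonnegative vectors that equal $1$ at the root, split additively among the children of each node of $A$, and are copied to the children of every other node. Define $\mathcal Y$ similarly for $B$. The expected payoffs are bilinear:
\[
a_{\theta_A}(x,y)=\sum_\ell\omega_\ell x_\ell y_\ell\,a(s_\ell,\theta_A),\qquad
b_{\theta_B}(x,y)=\sum_\ell\omega_\ell x_\ell y_\ell\,b(s_\ell,\theta_B).
\]
By independence, each player faces the average plan of the other. The next lemma shows that the two players may be given separate incentives, as long as the payments agree on average.

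\begin{lemma}\label{lem:balance}
Let $x^{\theta_A}$ and $y^{\theta_B}$ be plans with averages $\bar x$ and $\bar y$. Let $T_A:\mathcal X\to\mathbb R$ and $T_B:\mathcal Y\to\mathbb R$ be affine functions such that
\begin{enumerate}
\item[(i)] each $x^{\theta_A}$ maximizes $a_{\theta_A}(x,\bar y)+T_A(x)$ over $\mathcal X$;
\item[(ii)] each $y^{\theta_B}$ maximizes $b_{\theta_B}(\bar x,y)-T_B(y)$ over $\mathcal Y$;
\item[(iii)] $T_A(\bar x)=T_B(\bar y)$.
\end{enumerate}
After the nodes reached with probability zero are deleted, there are leaf payments under which these plans are incentive compatible and the expected utility of each type is the maximum in (i) or (ii).
\end{lemma}

\begin{proof}
Plans equal $1$ at the root, so we can write $T_A(x)=\sum_vT_{A,v}x_v$ and $T_B(y)=\sum_vT_{B,v}y_v$.

Suppose that $w$ is a child of a node $v$ of $B$, with $\bar y_w=0<\bar y_v$. The moves of $A$ below $w$ do not affect $a_{\theta_A}(x,\bar y)$. By (i), every type chooses them to maximize the terms of $T_A$ in that subtree. This maximum is $\kappa x_v$, for a constant $\kappa$ that does not depend on her type. Delete the subtree and its terms in $T_A$ and $T_B$, and add $\kappa$ to $T_{A,v}$. No type of $B$ used the deleted move, so (i)--(iii) and all the maxima are preserved. Unused moves of $A$ are deleted symmetrically. A node left with one child requires no message. After finitely many deletions, $\bar x_v,\bar y_v>0$ at every node.

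For each leaf define, summing over the nodes on its path,
\[
t^A_\ell=\sum_{v}\frac{T_{A,v}}{\omega_v\bar y_v},\qquad t^B_\ell=\sum_{v}\frac{T_{B,v}}{\omega_v\bar x_v}.
\]
The mean of $t^A$ under $(x,\bar y)$ is $T_A(x)$, and the mean of $t^B$ under $(\bar x,y)$ is $T_B(y)$. Let $\tau^A_v$ and $\tau^B_v$ be the means of $t^A$ and $t^B$ under $(\bar x,\bar y)$, conditionally on reaching $v$. By (iii), both equal $T_A(\bar x)$ at the root. Summing over the edges $(v,w)$ on the path to $\ell$, set
\[
t_\ell=T_A(\bar x)+\sum_{A\text{ moves at }v}(\tau^A_w-\tau^A_v)+\sum_{B\text{ moves at }v}(\tau^B_w-\tau^B_v).
\]
Fix any plan $x$. At coin tosses and at nodes of $B$, the transition probabilities under $(x,\bar y)$ are the same as under $(\bar x,\bar y)$. The increments of $\tau^A$ and $\tau^B$ at those nodes thus have mean zero. The difference $t_\ell-t^A_\ell$ is a signed sum of such increments, so $A$ receives $T_A(x)$ in expectation. Symmetrically, $B$ pays $T_B(y)$ in expectation when she uses any plan $y$.
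\end{proof}

\begin{theorem}\label{thm:convert}
Suppose that a protocol for a one-way game, in which the players send at most $k_A$ and $k_B$ bits, has expected welfare $W_0$ under some strategies. Then the game has a mechanism with $\SW\ge(1-1/e)W_0$ in which each of these two limits is increased by at most $\lceil\log n\rceil+2$.
\end{theorem}

\begin{proof}
Replace every leaf labeled $\bot$ by a subtree in which $A$ names an action. If she names her default there, welfare does not decrease. Then embed the protocol in the following one.
\begin{enumerate}
\item Player $B$ may withdraw, in which case $A$ names the action to be played.
\item Otherwise, $A$ may end the conversation by naming the action.
\item Otherwise, $B$ may end the conversation by naming the action.
\item Otherwise, the given protocol is run.
\end{enumerate}
This tree meets the communication limits. We construct plans and functions $T_A,T_B$ for it in three steps.

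\emph{Step 1: a linear contract.} For $\gamma\in[0,1]$, let $W(\gamma)$ be the maximum of $\E[a+\gamma b]$ over all strategy profiles in which $B$ never withdraws. Pure profiles suffice, so $W$ is convex and piecewise linear. Options 2--4 give $W(0)=M$ and $W(1)\ge\max\{W_0,\E\beta\}$. For $\gamma<1$, the right derivative $W'(\gamma)$ equals $\E[b]$ under some profile optimal for $\gamma$. In particular, $0\le W'(\gamma)\le W(1)$. Choose $\gamma<1$ to maximize $(1-\gamma)W'(\gamma)$, and call this maximum $U$. Then
\[
W(1)-M\le\int_0^1\min\Bigl\{W(1),\frac U{1-u}\Bigr\}\,du=U+U\ln\frac{W(1)}U\le U+\frac{W(1)}e,
\]
where the logarithmic term is $0$ if $U=0$. Hence
\begin{equation}\label{eq:MU}
M+U\ge(1-1/e)W_0.
\end{equation}
Fix a profile $(x^{\theta_A},\hat y^{\theta_B})$ that is optimal for $\gamma$ and has $\E[b]=W'(\gamma)$. We may assume that $A$ names her default after a withdrawal. The plans $x^{\theta_A}$ remain fixed from now on.

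\emph{Step 2: incentives for $A$.} Let $\mathcal K$ be the set of pairs $(y,T)$, with $y\in\mathcal Y$ and $T$ a linear function of $x$, such that for all $\theta_A$ and all $x\in\mathcal X$,
\[
a_{\theta_A}(x^{\theta_A},y)+T(x^{\theta_A})\ge\max\bigl\{m(\theta_A),\ a_{\theta_A}(x,y)+T(x)\bigr\}.
\]
It suffices to impose this at the vertices of $\mathcal X$, so $\mathcal K$ is a polyhedron. We need two of its points.

The first is $(y^{\mathrm{out}},0)$, where $y^{\mathrm{out}}$ is the plan that withdraws. The second is $(\E\hat y^{\theta_B},\hat T)$, where $\hat T(x)=\gamma\,\E\,b_{\theta_B}(x,\hat y^{\theta_B})$. To check the second, note that a profitable deviation by a type of $A$ would raise $\E[a+\gamma b]$. Moreover, option 2 gives her at least $m(\theta_A)$, because $\hat T\ge0$ on $\mathcal X$.

\emph{Step 3: incentives for $B$.} Consider the linear program
\[
\max\ \E\,b_{\theta_B}(\bar x,y^{\theta_B})-T(\bar x)\qquad\text{subject to}\quad y^{\theta_B}\in\mathcal Y,\quad(y,T)\in\mathcal K,\quad y=\E y^{\theta_B}.
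\]
By the second point, its value is at least $(1-\gamma)W'(\gamma)=U$. It is bounded, since $T(\bar x)\ge0$ on $\mathcal K$. Take an optimal solution $((y^{\theta_B}),\bar y,T_A)$. By linear programming duality, the last constraint has a multiplier $\pi$, a linear function of $y$, such that this solution maximizes
\[
\E\bigl[b_{\theta_B}(\bar x,y^{\theta_B})-\pi(y^{\theta_B})\bigr]+\bigl[\pi(y)-T(\bar x)\bigr]
\]
subject to the other constraints alone. This problem separates. Each $y^{\theta_B}$ maximizes $b_{\theta_B}(\bar x,y)-\pi(y)$ over $\mathcal Y$, and $(\bar y,T_A)$ maximizes $\pi(y)-T(\bar x)$ over $\mathcal K$. Define
\[
T_B(y)=\pi(y)-\pi(\bar y)+T_A(\bar x).
\]
All three conditions of Lemma~\ref{lem:balance} now hold, and we take the payments that it provides.

Individual rationality for $A$ is part of the definition of $\mathcal K$. Comparing $(\bar y,T_A)$ with $(y^{\mathrm{out}},0)\in\mathcal K$ gives $T_B(y^{\mathrm{out}})\le0$. So the utility of type $\theta_B$ is at least
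\[
b_{\theta_B}(\bar x,y^{\mathrm{out}})=\E_{\theta_A}\bigl[b(s^N(\theta_A),\theta_B)\bigr]\ge\overline u_B(\theta_B).
\]
Finally, $A$ receives at least $M$ on average, and $B$ receives the value of the linear program. Thus $\SW\ge M+U$, and \eqref{eq:MU} completes the proof.
\end{proof}

\subsection{Price of Anarchy}

Combining the two preceding subsections gives the converse of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is $C$ such that, if $\Lambda\ge C$, every one-way game with $n$ actions has a mechanism with $\PoA\le e/(e-1)+\eps$ in which the players send at most $k_A$ and $k_B$ bits.
\end{theorem}

\begin{proof}
For $C\ge1$, the numbers $k_A/\sqrt C$ and $k_B/\sqrt C$ satisfy the hypotheses of Lemma~\ref{lem:obedient}. Apply it with sufficient accuracy, and then apply Theorem~\ref{thm:convert}. Player $A$ sends $O_\eps(k_A/\sqrt C)+\lceil\log n\rceil+2$ bits. This is at most $k_A$ for large $C$, since $k_A\ge C\log n$. The same holds for $B$.
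\end{proof}

Let $\PoA^*(n,k_A,k_B)$ be the supremum, over games with $n$ actions, of the infimum of the price of anarchy over mechanisms within the limits $k_A,k_B\ge1$. Theorems~\ref{thm:lower}, \ref{thm:single} and~\ref{thm:upper} and Proposition~\ref{prop:floor} yield the following summary.

\begin{corollary}
Whether the limits count bits sent or bits disclosed,
\[
\PoA^*(n,k_A,k_B)\longrightarrow
\begin{cases}
\rho&\text{if }\Lambda\to0\text{ and }k_B\ge2\log n,\\[2pt]
e/(e-1)&\text{if }\Lambda\to\infty.
\end{cases}
\]
In particular, $\PoA^*(n,k,k)$ tends to $\rho$ if $2\log n\le k=o(\sqrt n)$, and to $e/(e-1)$ if $k/\sqrt n\to\infty$.
\end{corollary}

\subsection{An Exponential Gap}\label{sec:sep}

In Proposition~\ref{prop:floor}, incentives alone cause the loss. One might hope that Theorem~\ref{thm:convert} improves in games that admit an efficient mechanism. It does not.

\begin{theorem}\label{thm:sep}
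For every $\eps>0$ and every sufficiently large even $n$, there is a one-way game with $n$ actions such that:
\begin{enumerate}
\item[(a)] obedient players achieve $\OPT$ with $\lceil\log n\rceil$ bits;
\item[(b)] some mechanism achieves $\OPT$ with at most $n$ bits;
\item[(c)] every mechanism in which $A$ sends at most $n/2000$ bits has $\PoA\ge e/(e-1)-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take Example~\ref{ex:base} with $r=1/e$, and put $\mu=3(1-r^{1/\alpha-1})$. By \eqref{eq:limit}, we can fix $\alpha$ and then $L$ so that $\mu\le1$ and $M_0+r+\mu+2\delta/(1-\alpha)$ is as close to $1-1/e$ as we wish.

Let $N=n/2$. The actions are the pairs $(s,i)\in\{g,h\}\times[N]$. Player $B$ has a single type and receives $1$ if $s=g$ and $0$ otherwise. For a level $j$ and a set $w\subseteq[N]$, define
\[
a_{j,w}(s,i)=a_j(s)+\mu\,\mathbf 1\{i\in w\}\in[0,2].
\]
For each level $j$, draw a list $\mathcal C_j$ of $K=\lceil e^{N/500}\rceil$ independent uniformly random subsets of $[N]$. The type of $A$ is $(j,w)$, where $j$ has probability $f_j$ and $w$ is uniform in $\mathcal C_j$.

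By Hoeffding's inequality, a given set has fewer than $0.45N$ elements with probability at most $e^{-N/200}$. The same bound holds for the probability that two given sets share more than $0.3N$ elements. As $K^2e^{-N/200}\to0$, with probability $1-o(1)$ none of these events occurs among the $(L+1)K$ sets. We will choose lists with this property. The outside options are then $m_j+\mu$ and $r$. Every action $(g,i)$ with $i\in w$ is efficient, and $\OPT\ge1$. Player $A$ can name such an action, which proves (a).

For (b), let $A$ report a type $(j,w)$, which takes at most $n$ bits. The broker selects $(g,i)$ with $i$ uniform in $w$, and $B$ pays $\max\{j\delta,\bar m-\mu/3\}$. A false report raises the payment by at most $\mu/3$ and lowers the probability of the bonus $\mu$ from $1$ to at most $2/3$. So truthful reporting is optimal, and it gives $A$ at least $m_j+\mu$. Player $B$ receives at least $1-\bar m+r\mu/3=r$.

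For (c), put $k=\lfloor n/2000\rfloor$. We show that short protocols cannot distinguish the lists of adjacent levels. Fix $j$. Let $\mathcal F^j_0$ be the convex hull of the zero function, the $n$ functions $w\mapsto a_{j,w}(s,i)$, and their pointwise maximum. For $d\ge1$, let
\[
\mathcal F^j_d=\operatorname{conv}\bigl\{\max(\phi,\psi-\kappa):\ \phi,\psi\in\mathcal F^j_{d-1},\ \kappa\in[0,2]\bigr\}.
\]
These classes increase with $d$, consist of functions with values in $[0,2]$, and do not depend on the lists.

Consider any mechanism in which $A$ sends at most $k$ bits. Since $B$ has one type, her moves act as coin tosses. For an arbitrary set $w$, let $V^j(w)$ be the best expected utility of a player with payoffs $a_{j,w}$. Let $V^\circ$ be that of a player whose payoffs are all zero. We claim that $V^j-V^\circ\in\mathcal F^j_k$.

To see this, consider the same difference for continuation values, and argue by backward induction. At a leaf, the payment cancels and the difference lies in $\mathcal F^j_0$. A coin toss takes a convex combination. At a node of $A$, let $\phi$ and $\psi$ be the differences at the children, where the player with zero payoffs prefers the first child by a margin $\kappa\ge0$. The difference at the node is $\max(\phi,\psi-\kappa)$, which is unchanged if $\kappa$ is capped at $2$. This proves the claim.

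Next we bound the Rademacher averages
\[
\mathfrak R_d=\E\sup_{\phi\in\mathcal F^j_d}\frac1K\sum_{i=1}^K\sigma_i\phi(w_i),
\]
where the signs $\sigma_i$ and the sets $w_i$ are independent and uniform. Taking a convex hull does not change the supremum. Summing absolute values over the generators gives $\mathfrak R_0\le2(n+1)/\sqrt K$. The contraction lemma \cite[Lemma 26.9]{SB}, applied to the absolute value, states that $\E\sup_u\sum_i\sigma_i|u_i|\le\E\sup_u\sum_i\sigma_iu_i$ when $u$ ranges over a bounded subset of $\mathbb R^K$. Since $\max(u,v)=\frac12(u+v)+\frac12|u-v|$, it gives $\mathfrak R_d\le2\mathfrak R_{d-1}+2/\sqrt K$. Therefore
\[
\mathfrak R_k\le\frac{2^k(2n+4)}{\sqrt K}\le(2n+4)(2/e)^{n/2000}=:\xi_n.
\]
For $1\le j\le L$, define
\[
\Delta_j=\sup_{\phi\in\mathcal F^{j-1}_k}\frac1K\Bigl(\sum_{w\in\mathcal C_j}\phi(w)-\sum_{w\in\mathcal C_{j-1}}\phi(w)\Bigr)\ge0.
\]
Swapping corresponding entries of the two lists at random does not change their distribution, so $\E\Delta_j\le2\xi_n$. With probability at least $1/2$, we thus have $\sum_j\Delta_j\le\xi:=4L\xi_n$. For large $n$, fix lists that have both this property and the one used in (b). This choice does not depend on the mechanism.

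Now let $G=\SW-M_0-\mu-r$. Let $m_j+\mu+R_j$ be the average of $V^j$ over $\mathcal C_j$, which by incentive compatibility is the expected utility of $A$ at level $j$. Let $z_j$ be the probability, at level $j$, that the action played has first coordinate $g$.

By the claim, the average of $V^{j-1}$ over $\mathcal C_{j-1}$ is at least its average over $\mathcal C_j$ minus $\Delta_j$. For $w\in\mathcal C_j$, a player with payoffs $a_{j-1,w}$ could imitate type $(j,w)$. As in Lemma~\ref{lem:welfare}, this gives
\[
R_{j-1}\ge R_j+\delta z_j-\Delta_j-2\delta\,\mathbf 1\{j=1\}.
\]
Individual rationality gives $R_L\ge0$ and $G\ge\sum_jf_jR_j$. Expected welfare is at most $m_0+\mu+1$ at level $0$, and at most $j\delta+\mu+(1-j\delta)z_j$ at level $j\ge1$. Lemma~\ref{lem:rent} applies and yields
\[
\SW\le M_0+r+\mu+\frac{2(\delta+\xi)}{1-\alpha}.
\]
Since $\xi\to0$ as $n\to\infty$, this proves (c).
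\end{proof}

\section{Discussion}

In the worst case, the single offer of \cite{ABV} cannot be improved by a constant unless the product of the players' disclosures is of order $n$ and each discloses order $\log n$ bits. When actions are schedules and payoffs are unrestricted, this is exponential in the size of the problem. Above the threshold, the guarantee approaches $e/(e-1)$, and further communication does not improve it.

The two sides of the threshold differ in practical terms. The single offer needs little more than a broker, and it is individually rational for $A$ ex post. Theorem~\ref{thm:convert} uses the type distributions and a linear program over the whole tree. It provides one good equilibrium with interim participation, and we make no claim about other equilibria or about running time.

Several questions remain. We do not know the optimal guarantee when $\Lambda$ is a fixed constant. Our upper bound relies on independent types, and the results of \cite{BGK} suggest that the threshold may rise with the mutual information between them. Finally, Example~\ref{ex:needle} hides its compromise in an unstructured set. It would be useful to know whether the payoff functions of actual restoration problems allow a better guarantee with polynomial communication.

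\begin{thebibliography}{99}\small

\bibitem{ABV} A. Abeliuk, G. Berbeglia and P. Van Hentenryck. Bargaining mechanisms for one-way games. arXiv:1507.07152, 2015.

\bibitem{AJW} A. Andoni, S. Jiang and O. Weinstein. A framework for building data structures from communication protocols. arXiv:2506.20761, 2025.

\bibitem{AS} S. Athey and I. Segal. An efficient dynamic mechanism. \emph{Econometrica}, 81, 2013.

\bibitem{BFS} L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. \emph{FOCS}, 1986.

\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem{BD} L. Blumrosen and S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. \emph{Games and Economic Behavior}, 130, 2021.

\bibitem{BNS} L. Blumrosen, N. Nisan and I. Segal. Auctions with severely bounded communication. \emph{Journal of Artificial Intelligence Research}, 28, 2007.

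\bibitem{BGK} R. Bottesch, D. Gavinsky and H. Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

\bibitem{DR} S. Dobzinski and S. Ron. The communication complexity of payment computation. \emph{STOC}, 2021.

\bibitem{DS} S. Dobzinski and A. Shaulker. Bilateral trade with correlated values. \emph{STOC}, 2024.

\bibitem{DRT} P. D\"utting, T. Roughgarden and I. Talgam-Cohen. Simple versus optimal contracts. \emph{EC}, 2019.

\bibitem{FS} R. Fadel and I. Segal. The communication cost of selfishness. \emph{Journal of Economic Theory}, 144, 2009.

\bibitem{HW} J. H\aa stad and A. Wigderson. The randomized communication complexity of set disjointness. \emph{Theory of Computing}, 3, 2007.

\bibitem{HMST} Z. Hunter, A. Milojevi\'c, B. Sudakov and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.

\bibitem{KM} P. Klibanoff and J. Morduch. Decentralization, externalities, and efficiency. \emph{Review of Economic Studies}, 62, 1995.

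\bibitem{LQW} Z. Liu, Y. Qin and Z. Wang. Sharp second-best welfare in bilateral and matching markets. arXiv:2609.37366, 2026.

\bibitem{MaT} E. Maskin and J. Tirole. The principal-agent relationship with an informed principal: the case of private values. \emph{Econometrica}, 58, 1990.

\bibitem{MoT} D. Mookherjee and M. Tsumagari. Mechanism design with communication constraints. \emph{Journal of Political Economy}, 122, 2014.

\bibitem{MS} R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29, 1983.

\bibitem{MyT} T. Mylovanov and T. Tr\"oger. Mechanism design by an informed principal: private values with transferable utility. \emph{Review of Economic Studies}, 81, 2014.

\bibitem{OR} R. Oshman and T. Roth. The communication complexity of set intersection under product distributions. \emph{ICALP}, 2023.

\bibitem{RSTWZ} A. Rubinstein, R. Saxena, C. Thomas, S. M. Weinberg and J. Zhao. Exponential communication separations between notions of selfishness. \emph{STOC}, 2021.

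\bibitem{RZ} A. Rubinstein and J. Zhao. The randomized communication complexity of randomized auctions. arXiv:2104.11275, 2021.

\bibitem{SB} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{vS} B. von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14, 1996.

\end{thebibliography}

\end{document}
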